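# NOTE ON A DIRECT PROOF OF ASYMPTOTIC NORMALITY OF KERNEL DENSITY ESTIMATORS FOR LINEAR PROCESSES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Furmańczyk's theorem on joint asymptotic normality of the kernel density estimator for a linear process $X_t=\sum_{r\ge0}a_rZ_{t-r}$ with i.i.d. centered, square integrable innovations. We assume that the innovations have a bounded Lipschitz density and that $\sum_{k\ge1}(\sum_{r\ge k}a_r^2)^{1/2}<\infty$; both follow from his hypotheses. The kernel is any bounded probability density, and the bandwidths satisfy only $b_n\to0$ and $nb_n\to\infty$. A telescoping identity and the Cauchy–Schwarz inequality show that, at each fixed argument, the characteristic function of the normalized estimator is within $\mathcal O(b_n^{1/2})$ of its counterpart for independent observations. No blocks, approximating processes or limit theorems for dependent variables are used.

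**1. Introduction.** Let $(Z_i)_{i\in\mathbf Z}$ be i.i.d. random variables with mean zero and finite variance, and let $(a_r)_{r\ge0}$ be a nonzero square summable real sequence. We observe $X_1,\dots,X_n$, where

$$X_t=\sum_{r=0}^\infty a_rZ_{t-r},\tag{1.1}$$

and estimate the density $f$ of $X_1$ by

$$f_n(x)=\frac1{nb_n}\sum_{t=1}^nK\Big(\frac{x-X_t}{b_n}\Big).\tag{1.2}$$

Throughout, $K$ is a bounded probability density, $b_n>0$, $b_n\to0$ and $nb_n\to\infty$.

For independent observations, asymptotic normality of $f_n$ goes back to Parzen [8]. Linear processes were treated by Chanda [2] and by Hallin and Tran [6]. Furmańczyk [5] obtained the multivariate limit with no further restriction on $b_n$, under conditions (A.1), (A.4) and (A.5) recalled in Section 2. His proof uses large and small blocks, bounds on two- and three-dimensional densities, and fourth moments of block sums.

The simplest earlier proof known to us is that of Wu and Mielniczuk [11]. For a Lipschitz innovation density it covers all absolutely summable coefficients, a wider class than the one considered here. It splits the estimator into a martingale and a sum of conditional expectations. One then proves convergence of the conditional variances, applies the martingale central limit theorem, and bounds the variance of the remaining sum by a further martingale decomposition. Other proofs approximate the process by $m$-dependent ones with $m\to\infty$, under different hypotheses (Wang and Woodroofe [10], El Machkouri [4]).

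The purpose of this note is to prove the theorem of [5] without any of these steps. We compare the estimator directly with the one built from an independent sample. Dependence enters through a single inequality, Lemma 3.1, and the rest is the classical computation for independent variables. Even the variance of $f_n$ need not be estimated.

The ingredients of Lemma 3.1 are known. Telescoping a characteristic function against the product of its marginals is standard. It underlies Newman's inequality [7], it is applied to blocks in [2] and [5], and it is applied to single observations by Bardet, Doukhan, Lang and Ragache [1, Lemma 3]. Telescoping a second time, over the past, is a device from Rio's form of the Lindeberg method [9], used for kernel estimators by Coulon-Prieur and Doukhan [3]. The kernel results of [1] are the closest in method, but they assume a Lipschitz kernel, bounded joint densities and a faster decay of dependence. Moving the smoothness requirement from the kernel to the innovation density by conditioning is an idea of [11], and our estimate (3.4) is the analogue of [10, Lemma 4]. Our contribution is to combine these devices on the factors $e^{ih(X_t)}$ themselves, where one application of the Cauchy–Schwarz inequality suffices.

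**2. Assumptions and the statement of the main result.** Write $\|V\|_2=(E|V|^2)^{1/2}$ and

$$\tau_k=\Big\|\sum_{r\ge k}a_rZ_{-r}\Big\|_2=\|Z_1\|_2\Big(\sum_{r\ge k}a_r^2\Big)^{1/2}.$$

We use two assumptions.

(B.1) $Z_1$ has a bounded Lipschitz density.

(B.2) $\sum_{k\ge1}\tau_k<\infty$.

Under (B.1) the density $f$ has a continuous version (see Section 3), and we always use this version.

THEOREM 2.1. *Let* (B.1) *and* (B.2) *hold, and let $x_1,\dots,x_s$ be distinct real numbers. Then*

$$T_n:=(nb_n)^{1/2}\big(f_n(x_l)-Ef_n(x_l)\big)_{l=1}^s\xrightarrow{\ \mathcal D\ }N(\mathbf 0,\Sigma),\tag{2.1}$$

*where $\Sigma$ is diagonal and $\Sigma_{ll}=f(x_l)\int K^2(u)\,du$.*

Theorem 2.1 of [5] is the same assertion under the following hypotheses, which we list with their original labels.

(A.1) $\int|K(y+a)-K(y)|\,dy\le M|a|$ for some constant $M$ and all real $a$.

(A.4) $\int|u\phi(u)|\,du<\infty$, where $\phi(u)=Ee^{iuZ_1}$.

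(A.5) $\sum_{r\ge j}a_r^2=\mathcal O(j^{-3-\sigma})$ for some $\sigma>0$.

Corollary 3.3 shows that (A.4) and (A.5) imply our assumptions, so that (A.1) is not needed.

**3. Some auxiliary results.** We may assume that $a_0\ne0$. Indeed, if $a_m$ is the first nonzero coefficient, we replace $a_r$ by $a_{m+r}$ and $Z_t$ by $Z_{t-m}$. This leaves $(X_t)$ unchanged and preserves (B.1) and (B.2).

By (B.1) there is a constant $L$ such that the density $g$ of $a_0Z_1$ is bounded by $L$ and $L$-Lipschitz. If $V$ is independent of $Z_1$, then $a_0Z_1+V$ has the density $y\mapsto Eg(y-V)$, which inherits both properties. In particular, they hold for $f$ and for the density $g_k$ of $\sum_{r<k}a_rZ_{t-r}$, for every $k\ge1$.

LEMMA 3.1. *Let* (B.1) *hold. For every bounded integrable Borel function $h:\mathbf R\to\mathbf R$,*

$$\Big|E\prod_{t=1}^ne^{ih(X_t)}-\big(Ee^{ih(X_1)}\big)^n\Big|\le nL\,\|h(X_1)\|_2\Big(\int|h|\Big)\sum_{k=1}^{n-1}\tau_k.\tag{3.1}$$

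Proof. Put $W_t=e^{ih(X_t)}$, $w=EW_t$, $P_0=1$ and $P_t=W_1\cdots W_t$. We have the two telescoping sums

$$P_n-w^n=\sum_{t=1}^nw^{n-t}P_{t-1}(W_t-w),\qquad P_{t-1}=1+\sum_{j=1}^{t-1}(P_j-P_{j-1}).$$

Insert the second into the first and take expectations. Since $E(W_t-w)=0$, we obtain

$$EP_n-w^n=\sum_{1\le j<t\le n}w^{n-t}\,E\big[(P_j-P_{j-1})(W_t-w)\big].\tag{3.2}$$

Fix $j<t$, and let $k=t-j$ and $\mathcal F_j=\sigma(Z_j,Z_{j-1},\dots)$. The factor $P_j-P_{j-1}$ is $\mathcal F_j$-measurable, and

$$|P_j-P_{j-1}|=|W_j-1|\le|h(X_j)|.\tag{3.3}$$

To treat the other factor, let $R=\sum_{r\ge k}a_rZ_{t-r}$. Then $R$ is $\mathcal F_j$-measurable and $\|R\|_2=\tau_k$, while $X_t-R$ is independent of $\mathcal F_j$ and has density $g_k$. Hence $E(W_t\mid\mathcal F_j)=H(R)$, where

$$H(z)=1+\int\big(e^{ih(y)}-1\big)\,g_k(y-z)\,dy.$$

As $|e^{ih}-1|\le|h|$ and $g_k$ is $L$-Lipschitz, we have $|H(z)-H(0)|\le L|z|\int|h|$. The mean $w=EH(R)$ is the constant closest to $H(R)$ in $L^2$, so

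$$\|E(W_t\mid\mathcal F_j)-w\|_2\le\|H(R)-H(0)\|_2\le L\tau_k\int|h|.\tag{3.4}$$

Now condition on $\mathcal F_j$ in the $(j,t)$ term of (3.2) and apply the Cauchy–Schwarz inequality. By (3.3), (3.4) and $|w|\le1$, this term has modulus at most $L\tau_k\|h(X_1)\|_2\int|h|$. Each lag $k$ occurs at most $n$ times, which gives (3.1). ∎

Fix $c=(c_1,\dots,c_s)\in\mathbf R^s$, and set

$$h_n(y)=(nb_n)^{-1/2}\sum_{l=1}^sc_lK\Big(\frac{x_l-y}{b_n}\Big),\qquad v=c^T\Sigma c.$$

The next lemma involves only the marginal law of the process and is the usual calculation from the independent case.

LEMMA 3.2. *Let* (B.1) *hold. Then*

$$\sup|h_n|\to0,\qquad\int|h_n|=\mathcal O\big((b_n/n)^{1/2}\big),\qquad nEh_n(X_1)^2\to v.$$

Proof. The first two claims hold because $K$ is bounded, $nb_n\to\infty$ and $\int K=1$. For the third, a change of variable gives

$$nEh_n(X_1)^2=\sum_{l,m=1}^sc_lc_m\int K(u)\,K\Big(u+\frac{x_m-x_l}{b_n}\Big)f(x_l-b_nu)\,du.$$

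For $l=m$ the integral tends to $f(x_l)\int K^2$ by dominated convergence, since $f$ is bounded and continuous. For $l\ne m$, at least one of the two arguments of $K$ has modulus at least $d_n=|x_m-x_l|/(2b_n)$. The integral is therefore at most $2L(\sup K)\int_{|u|\ge d_n}K(u)\,du$, which tends to zero. ∎

Proof of Theorem 2.1. Let $Y_n=h_n(X_1)$ and $\mu_n=EY_n$, so that $c^TT_n=\sum_{t=1}^nh_n(X_t)-n\mu_n$. Apply Lemma 3.1 to $h_n$ and multiply the difference in (3.1) by $e^{-in\mu_n}$. By (B.2) and Lemma 3.2,

$$\Big|Ee^{ic^TT_n}-\big(Ee^{i(Y_n-\mu_n)}\big)^n\Big|=\mathcal O\big(n\cdot n^{-1/2}\cdot(b_n/n)^{1/2}\big)=\mathcal O(b_n^{1/2}).\tag{3.5}$$

The second term on the left is the characteristic function that would arise from $n$ independent observations with density $f$.

Since $|\mu_n|\le L\int|h_n|$, Lemma 3.2 gives $n\mu_n^2=\mathcal O(b_n)$. Consequently

$$n\operatorname{Var}Y_n\to v,\qquad nE|Y_n-\mu_n|^3\le2\sup|h_n|\cdot n\operatorname{Var}Y_n\to0.$$

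By Taylor's formula, $Ee^{i(Y_n-\mu_n)}=1-v/(2n)+o(1/n)$, and the $n$-th power of this tends to $e^{-v/2}$. Together with (3.5) this yields $Ee^{ic^TT_n}\to e^{-c^T\Sigma c/2}$ for every $c\in\mathbf R^s$. Lévy's continuity theorem gives (2.1). ∎

Remark. Condition (B.2) holds when $|a_r|=\mathcal O(r^{-a})$ with $a>3/2$, whereas (A.5) corresponds to $a>2$. It implies $\sum|a_r|<\infty$, but not conversely. Thus the argument above does not cover the whole range of coefficients in [11].

It remains to recover the results of [5].

COROLLARY 3.3. *If* (A.4) *and* (A.5) *hold, then* (2.1) *holds for every bounded probability density $K$. The same is true with* (A.5) *replaced by the condition $\sum_{r\ge j}|a_r|=\mathcal O(j^{-2-\sigma})$ for some $\sigma>0$.*

Proof. Since $|\phi|\le1$, condition (A.4) gives $\int(1+|u|)|\phi(u)|\,du<\infty$. By Fourier inversion, $Z_1$ has a density bounded by $(2\pi)^{-1}\int|\phi(u)|\,du$, with Lipschitz constant at most $(2\pi)^{-1}\int|u\phi(u)|\,du$. This is (B.1).

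Condition (A.5) gives $\tau_k=\mathcal O(k^{-3/2})$, and the alternative condition gives $\tau_k\le\|Z_1\|_2\sum_{r\ge k}|a_r|=\mathcal O(k^{-2})$. In either case (B.2) holds, and Theorem 2.1 applies. ∎

This contains Theorem 2.1 of [5], as well as the closing Remark and Corollary 3.6 of that paper.
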